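# On the linearization of deformations by pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional networks are believed to untangle object manifolds by flattening them, and in particular to linearize small deformations of images. The available theorems are curvature bounds for one linear average over a finite-dimensional group, and Lipschitz bounds, which do not imply flatness. We prove the second-order statement for deep nonlinear networks and all small Lipschitz deformations. In the continuous model with average pooling and weights of norm at most one, deformation orbits have curvature bounded independently of the depth, widths, weights and resolution *if and only if* the activation satisfies $|\sigma''|\le\beta(1-\sigma'^2)$ for some finite $\beta$. Softplus passes this test and tanh fails it. When it holds, two deformation classes of size $\varepsilon$ are linearly separable as soon as their representations are $C\varepsilon^2$ apart. ReLU networks with slightly randomized biases linearize at the exact rate $\varepsilon^{3/2}$, again at any depth. By contrast, the wavelet scattering transform does not linearize deformations uniformly at any rate.

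## 1. Introduction

What does it mean to linearize a deformation? Bend an image $f$ by a small displacement field $\tau$, and call the result $L_\tau f$. As $\tau$ varies, $L_\tau f$ sweeps out a sheet in pixel space. This sheet is badly crumpled: if $f$ has details at frequency $N$, its second derivative in $\tau$ is of order $N^2$. A representation $\Phi$ linearizes deformations if $\Phi(L_\tau f)$ is an affine function of $\tau$ up to an error much smaller than $\tau$, however fine the details of $f$ are.

Why does this matter? DiCarlo and Cox (2007) conjectured that the ventral stream makes objects linearly separable by flattening such sheets one stage at a time. Mallat (2016) put the linearization of small diffeomorphisms at the centre of his account of convolutional networks. Related effects have been measured in networks (Hénaff and Simoncelli, 2016) and in human perception (Hénaff et al., 2019). Flatness is what a linear classifier needs. A hyperplane can pass between two flat sheets that are very close, whereas crumpled sheets may have to be as far apart as they are wide.

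What has been proved? Bécigneul (2017) asked how pooling affects curvature. He bounded the curvature of an orbit after one linear average over a finite-dimensional Lie group, using the formula for a bi-invariant metric. For deformations, the known estimates are of first order: they bound $\|\Phi(L_\tau f)-\Phi(f)\|$. They cover scattering (Mallat, 2012; Nicola and Trapasso, 2022), max filtering (Cahill et al., 2022), and convolutional networks with pooling (Bietti and Mairal, 2019), the last with a constant linear in the depth. Mallat (2012) also expands the translation part of the error, but the deformation part remains of first order. Linearization is usually inferred from the almost everywhere differentiability of Lipschitz maps, which gives neither a rate nor uniformity in the image. Hessian bounds for additive perturbations, such as those of Singla and Feizi (2020), do not help, since a small deformation is not a small additive perturbation.

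This paper proves uniform linearization for deep networks with pooling, and determines exactly which smooth activations give bounded curvature. To our knowledge, it is the first second-order deformation bound for such networks that is uniform in the image. We also show that Lipschitz stability is not enough, because the orbits of the scattering transform have corners.

We first fix the model, then state and discuss the theorems. The proofs are in the appendices.

## 2. Background material

### 2.1 Deformations and curvature

An *image* is a measurable map $f:\mathbb R^d\to\mathbb R^{m_0}$ with $|f|\le1$. No smoothness or bandwidth is assumed. A *deformation* is a bounded Lipschitz field $\tau:\mathbb R^d\to\mathbb R^d$. Its size and its action are
$$|\tau|=\|\tau\|_\infty+\|\nabla\tau\|_\infty,\qquad L_\tau f=f\circ(\mathrm{id}+\tau)^{-1}\quad(|\tau|\le\tfrac12).$$
The base point can be changed by the identity
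$$L_{\tau_0+\tau}f=L_{\tilde\tau}L_{\tau_0}f,\qquad \tilde\tau=\tau\circ(\mathrm{id}+\tau_0)^{-1},\qquad|\tilde\tau|\le2|\tau|.\tag{1}$$

We say that $\Phi$ has *deformation curvature at most $\kappa$* if, for every image $f$, there is a linear map $D_f$ such that
$$\|\Phi(L_\tau f)-\Phi(f)-D_f\tau\|_\infty\le\kappa|\tau|^2\qquad\text{for all }|\tau|\le\tfrac12.\tag{2}$$
Here $\|\cdot\|_\infty$ is the supremum over positions of the Euclidean norm over channels. Thus curvature is measured against the size of the deformation.

### 2.2 Convolutional networks with pooling

We use the continuous model of Bietti and Mairal (2019), with a compactly supported window. Let $h$ be a smooth even probability density supported in the unit ball, and let $h_s=s^{-d}h(\cdot/s)$.

A network of depth $n$ has scales $s_k=2^{k-n-1}$ and *patches* $E_k$, which are finite subsets of the unit ball with $E_k=-E_k$. Starting from $x_0=f$, it computes
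$$z_k(u)=\big((h_{s_k}*x_{k-1})(u+s_kw)\big)_{w\in E_k},\qquad x_k(u)=\varphi_k(z_k(u))\in\mathbb R^{m_k}$$
for $1\le k\le n$, and returns $\Phi(f)=h*x_n$. Patches carry the norm $|z|^2=|E_k|^{-1}\sum_w|z_w|^2$.

The standard layer is $\varphi(z)=\sigma(Wz+c)$, where $\|W\|\le1$ and $\sigma$ acts coordinatewise. The output lives at scale $1$, while the first layer sees details of size $2^{-n}$. A bound independent of $n$ is therefore also independent of the resolution.

Unless stated otherwise, constants $C,c_0>0$ depend only on $d$ and $h$.

## 3. Main results: framework and theorems

Call a 1-Lipschitz $C^2$ map $\varphi$ a **$\beta$-layer** if
$$|d^2\varphi_z(v,v)|\le\beta\,\big(|v|^2-|d\varphi_z(v)|^2\big)\qquad\text{for all }z,v.\tag{3}$$
Such a layer can bend a direction only to the extent that it contracts it. Compositions and convex combinations of $\beta$-layers are $\beta$-layers, with the same $\beta$.

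For a $C^2$ activation with $|\sigma'|\le1$, let $\beta(\sigma)\in[0,\infty]$ be the least $\beta$ such that
$$|\sigma''|\le\beta(1-\sigma'^2),$$
with $\beta(\sigma)=\infty$ if no finite $\beta$ works. Summing over coordinates shows that $\sigma(Wz+c)$ is a $\beta(\sigma)$-layer. Softplus, $\log(1+e^z)$, has $\beta=\frac12$, and $\log\cosh$ has $\beta=1$. The energy pooling $z\mapsto\sqrt{1+|z|^2}$ is a 1-layer. On the other hand, $\beta(\tanh)=\infty$.

**Theorem 1.** *Every network made of $\beta$-layers has deformation curvature at most $C(1+\beta)$, and $\|D_f\tau\|_\infty\le C|\tau|$. For standard layers with the softplus activation, all derivatives are bounded:*
$$\|\partial_t^j\,\Phi(L_{t\tau}f)\|_\infty\le C_j|\tau|^j\qquad(j\ge1,\ |t\tau|\le\tfrac12),$$
*where $C_j$ depends only on $j$, $d$ and $h$.*

*Proof:* See Appendix A.

The weights are arbitrary, so they may have been trained. If their norms exceed one, put $\Lambda=\prod_k\max(1,\|W_k\|)$. Rescaling the features then gives the bound $C\Lambda(1+\Lambda\beta)$.

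The proof rests on two budgets. A deformation perturbs each layer in proportion to the local oscillation of the feature map, and pooling removes energy in proportion to the square of that oscillation. This pays for the curvature created by the deformation. The curvature created by the activations is paid for, through (3), by the energy that the tangent vector loses. Neither budget grows with the depth.

The condition on the activation cannot be weakened.

**Theorem 2.** *Let $\sigma\in C^2$ with $|\sigma'|\le1$. Let $\kappa(\sigma)$ be the least $\kappa$ for which (2) holds for all networks with standard layers and activation $\sigma$. Then*
$$\frac{\beta(\sigma)}{32}\le\kappa(\sigma)\le C\,(1+\beta(\sigma)).$$
*In particular, $\kappa(\sigma)$ is finite if and only if $\beta(\sigma)$ is. In all cases, the curvature at depth $n$ is at most $C(1+n\|\sigma''\|_\infty)$.*

*Proof:* See Appendix A.

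How does flatness lead to untangling? Read the output on the unit cube $\Omega$, as an element of $L^2(\Omega)$. Let $M_f=\{\Phi(L_\tau f):|\tau|\le\varepsilon\}$ be the class of $f$, where $\varepsilon\le\frac12$, and let $\kappa$ be the constant of Theorem 1.

**Corollary 1.** *The convex hull of $M_f$ lies within $2\kappa\varepsilon^2$ of $M_f$. Hence, if $\operatorname{dist}(M_f,M_{f'})=\gamma>4\kappa\varepsilon^2$, a hyperplane separates the two classes with a gap of at least $\gamma-4\kappa\varepsilon^2$.*

A Lipschitz bound gives this conclusion only when $\gamma$ is at least of order $\varepsilon$. Here the classes may be much closer to each other than they are wide.

Theorem 1 also gives a bound on the Riemann tensor of the kind sought by Bécigneul (2017), for any Lie group and with no invariant metric. Let $G$ act smoothly on $\mathbb R^2$ or, more generally, $\mathbb R^d$. For $\xi$ in its Lie algebra, let $\|\xi\|$ be the $C^2$ norm of the associated vector field on the 5-neighbourhood of $\Omega$.

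**Corollary 2.** *Suppose that the $\beta$-layers are smooth and that $g\mapsto\Phi(f\circ g^{-1})\in L^2(\Omega)$ is an immersion at the identity, with differential $\xi\mapsto X_\xi$. Then*
$$|R(X_\xi,X_{\xi'},X_{\xi'},X_\xi)|\le C(1+\beta)^2\|\xi\|^2\|\xi'\|^2.$$

What about ReLU? A unit sitting exactly at its threshold creates a corner. A small random perturbation of the biases restores linearization, with a different exponent.

**Theorem 3.** *Let $\varphi_k(z)=(W_kz+c_k+\rho\,\xi_k)_+$, where $\|W_k\|\le1$, $0<\rho\le1$, and all coordinates of the $\xi_k$ are independent standard logistic variables. For every image $f$ there is a linear map $D_f$, with values in random feature maps, such that for $|\tau|\le\frac12$,*
$$\sup_u\Big(\mathbb E\big|\big(\Phi(L_\tau f)-\Phi(f)-D_f\tau\big)(u)\big|^2\Big)^{1/2}\le C\,|\tau|\min\Big(1,\sqrt{|\tau|/\rho}\Big).$$
*This order is optimal, jointly in $|\tau|$ and $\rho$. For $\rho=0$, the error can be of order $|\tau|$.*

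*Proof:* See Appendix A.

Finally, consider scattering, the usual model of a representation that linearizes deformations (Bruna and Mallat, 2013). Let $d=1$, and let $\psi\neq0$ be any Schwartz wavelet with $\hat\psi=0$ on $(-\infty,0]$. Put $\psi_j=2^j\psi(2^j\cdot)$. The second-order coefficients are
$$S_{j,k}f=h*\big||f*\psi_j|*\psi_k\big|.$$

**Theorem 4.** *Let $\tau\in C_c^\infty(\mathbb R)$ satisfy $\tau(u)=u$ on $[-2,2]$. There is $c>0$, depending on $\psi$, with the following property. For every small $t>0$, there are an image $f$ supported in $[-2,2]$ and indices $j>k>0$ such that*
$$S_{j,k}L_{t\tau}f+S_{j,k}L_{-t\tau}f-2S_{j,k}f\ge ct\quad\text{on }[-\tfrac14,\tfrac14].$$

*Proof:* See Appendix A.

Thus no error bound $o(t)$ holds uniformly in the image, in the supremum norm or in $L^2$, even for a plain dilation.

## 4. Conclusion

Pooling flattens the deformation orbits of a deep network to an extent that does not depend on its depth or on the detail in the image. For smooth activations, the one obstruction is an activation that bends without contracting. In its absence, deformation classes are convex up to second order, so a linear readout separates almost as well as any other. Our model has smooth windows and no subsampling, and the deformations are small. Strided networks, max pooling and large deformations are not covered.

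## Appendix A. Proofs of the theorems and corollaries

Moving the deformation through the layers is the commutator idea of Mallat (2012) and Bietti and Mairal (2019). Controlling a lack of cancellation by a Carleson measure is borrowed from the $T(1)$ theorem (David and Journé, 1984). Neither result is used in what follows.

### A.1 Moving frames

The zero image produces spatially constant features. Subtracting them, we may assume that $\varphi_k(0)=0$. This affects neither (3) nor differences of outputs. We treat the final pooling as step $n+1$, with $s_{n+1}=1$ and $E_{n+1}=\{0\}$.

Fix $\tau$ with $|\tau|\le1$, and let $|t|\le\frac12$. Put
$$\tau_0=\tau,\qquad\tau_k=h_{s_k}*\tau\ \ (1\le k\le n),\qquad\tau_{n+1}=0,\qquad g_k^t=\mathrm{id}+t\tau_k.$$
Feed $L_{t\tau}f$ to the network, and set $y_k^t=x_k\circ g_k^t$ and $\zeta_k^t=z_k\circ g_k^t$. A change of variables gives
$$y_0^t=f,\qquad\zeta_k^t=T_k^ty_{k-1}^t,\qquad y_k^t=\varphi_k(\zeta_k^t),\qquad\zeta_{n+1}^t=\Phi(L_{t\tau}f).\tag{4}$$
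Here the component $w$ of $T_k^t$ is the integral operator with kernel
$$K^t_{k,w}(u,v)=h_{s_k}\big(g_k^t(u)+s_kw-g_{k-1}^t(v)\big)\det\nabla g_{k-1}^t(v).$$

For $2\le k\le n$, we measure how far $\tau$ is from affine at scale $s_k$ by
$$b_k(u)=\sup_{|v-u|\le6s_k}\Big(s_k|\nabla^2\tau_{k-1}(v)|+s_k^{-1}|\tau_k(v)-\tau_{k-1}(v)|\Big).$$

Let $r_{k,w}(u,v)$ be a family of scalar or matrix kernels, possibly complex, and let $\bar r_k$ be its average over $w\in E_k$. We call the family **$\eta$-admissible** if:

- (a) $|r_{k,w}|\le\eta s_k^{-d}$, and $r_{k,w}(u,v)=0$ for $|u-v|>6s_k$;
- (b) $\int r_{k,w}(u,v)\,dv=0$;
- (c) $|\bar r_k(u,v)-\bar r_k(v,u)|\le\eta s_k^{-d}b_k(u)$ for $2\le k\le n$.

**Lemma 1.** *For $j\ge1$ and $|t|\le\frac12$, the family $\partial_t^jK^t$ is $C_j$-admissible.*

*Proof.* Write $s=s_k$. We have $|\tau_k-\tau_{k-1}|\le2s$, and all $\tau_k$ are 1-Lipschitz. On the support of the kernel, $|g_k^t(u)-g_{k-1}^t(v)|\le2s$, which forces $|u-v|\le6s$. On that set,
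$$K^t_{k,w}(u,v)=s^{-d}h\Big(\frac{u-v}{s}+w+tp\Big)\det(I+tM),$$
where $p=(\tau_k(u)-\tau_{k-1}(v))/s$ and $M=\nabla\tau_{k-1}(v)$ are bounded. This gives (a). Since $\int K^t_{k,w}\,dv=1$ for all $t$, (b) holds.

The average of $h(\cdot+w)$ over $E_k$ is even. Therefore $\bar K_k^t(v,u)$ is given by the same formula as $\bar K_k^t(u,v)$, with $(p,M)$ replaced by
$$p'=(\tau_{k-1}(u)-\tau_k(v))/s,\qquad M'=\nabla\tau_{k-1}(u).$$
Now $|p-p'|+|M-M'|\le Cb_k(u)$, and the $t$-derivatives of the formula are Lipschitz in $(p,M)$ on bounded sets. This gives (c). ∎

### A.2 The energy budget

**Lemma 2.** *Let $R_k$ be operators with $\eta$-admissible kernels, where $\eta$ is small enough in terms of $d$ and $h$. Let $Y\in L^2$ and $Z=(T_k^0+R_k)Y$. Then*
$$\|Z\|_2\le C\|Y\|_2,\qquad\|Z\|_\infty^2\le Cs_k^{-d}\|Y\|_2^2,\tag{5}$$
*and, for $2\le k\le n$,*
$$\|Z\|_2^2\le\|Y\|_2^2+C\eta^2\int b_k^2|Y|^2.\tag{6}$$

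*Proof.* The bounds (5) follow from (a), by Young's inequality and Cauchy–Schwarz. For (6), rescale so that $s_k=1$ and drop the index $k$. Put
$$Q(u)^2=\int_{|v-u|\le6}|Y(v)-Y(u)|^2dv.$$
Since $1-\hat h(\xi)^2\ge c_0\min(1,|\xi|^2)$, Plancherel's theorem gives, with a new $c_0$,
$$\|T^0Y\|_2^2=\|h*Y\|_2^2\le\|Y\|_2^2-c_0\|Q\|_2^2.$$
By (a) and (b), $|RY|\le C\eta Q$. Also $|(T^0Y)_w-Y|\le CQ$ for each $w$. Writing $\Delta=Y(v)-Y(u)$, we obtain
$$\|Z\|_2^2\le\|Y\|_2^2-(c_0-C\eta)\|Q\|_2^2+2|I|,\qquad I=\iint\langle Y(u),\bar r(u,v)\Delta\rangle\,du\,dv.$$
Exchange $u$ and $v$ in $I$ and add the two expressions:
$$2I=\iint\big\langle Y(u),(\bar r(u,v)-\bar r(v,u))\Delta\big\rangle-\iint\langle\Delta,\bar r(v,u)\Delta\rangle.$$
By (c) and (a),
$$2|I|\le C\eta\int b|Y|Q+C\eta\|Q\|_2^2\le\Big(\frac{c_0}2+C\eta\Big)\|Q\|_2^2+C\eta^2\int b^2|Y|^2.$$
This proves (6) for small $\eta$. ∎

A **cascade** consists of an $\eta$-admissible family $R_k$ and measurable maps $F_k$ with $F_k(0)=0$. The maps may be random, but must be bounded on bounded sets, uniformly in the randomness. To every image $f$ the cascade assigns the fields
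$$Y_0=(f,0,\dots,0),\qquad Z_k=(T_k^0+R_k)Y_{k-1},\qquad Y_k=F_k(Z_k).$$
Its *gain* is $e_k=|Y_k|^2-|Z_k|^2$, for $1\le k\le n$. Its *size* $S$ is defined by
$$S^2=\sup\,\mathbb E|Z_k(u)|^2,$$
where the supremum runs over all images, all $u$ and all $k\le n+1$. The size is finite because the depth is finite. An image is *$k$-local* if it is supported in a ball of radius $12s_k$.

**Lemma 3.** *There is $\eta>0$, depending only on $d$ and $h$, for which the following holds. Let $A\ge0$. Suppose that $\mathbb Ee_j(u)\le A$ for all images, $j$ and $u$, and that*
$$\sum_{j<k}\mathbb E\int e_j\le As_k^d$$
*for all $k\le n+1$ and all $k$-local images. Then $S^2\le C(1+A)$. If all gains are nonpositive, then also $\sum_{j<k}\mathbb E\int|e_j|\le Cs_k^d$ for $k$-local images.*

*Proof.* Let $f$ be $k$-local. By (a) and $F_j(0)=0$, the fields $Y_j$ with $j<k$ are supported in a ball $B$ of radius $18s_k$. Proposition B.1 gives $\sum_{2\le j<k}\int_Bb_j^2\le Cs_k^d$. Moreover, $\mathbb E|Y_j|^2\le S^2+A$ for $j\ge1$.

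Use (5) at the first step and (6) at the following ones. Since the $b_j$ are deterministic,
$$\mathbb E\|Y_{k-1}\|_2^2\le C\big(1+\eta^2(S^2+A)\big)s_k^d+\sum_{j<k}\mathbb E\int e_j.\tag{7}$$

For a general image, $Z_k(u)$ depends only on the values of $f$ within distance $\sum_{j\le k}6s_j\le12s_k$ of $u$. We may therefore cut $f$ off to that ball. Then (5) and (7) give
$$S^2\le C_1\big(1+\eta^2(S^2+A)+A\big),$$
with $C_1$ independent of $\eta$. Choosing $C_1\eta^2\le\frac12$ proves the first claim. For the second, take $A=0$ and use that the left side of (7) is nonnegative. ∎

We fix this $\eta$ from now on.

### A.3 Proof of Theorem 1

By (4), all fields are $C^2$ in $t$. Dots denote derivatives at $t=0$, and we omit layer indices. Then
$$\dot\zeta=T^0\dot y+\dot Ty,\qquad\ddot\zeta=T^0\ddot y+2\dot T\dot y+\ddot Ty,$$
and, through the next layer,
$$\dot y=d\varphi(\dot\zeta),\qquad\ddot y=d\varphi(\ddot\zeta)+d^2\varphi(\dot\zeta,\dot\zeta).$$
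Thus $(y,\lambda\dot y)$ and $(y,\lambda\dot y,\lambda^2\ddot y)$ evolve by matrices $R$ whose nonzero entries are among $\lambda\dot T$, $2\lambda\dot T$ and $\lambda^2\ddot T$. By Lemma 1, both are cascades for a small $\lambda=\lambda(d,h)>0$.

*First order.* Let $\ell_j=|\dot\zeta_j|^2-|\dot y_j|^2\ge0$ be the loss of the tangent vector. The first cascade has gain at most $-\lambda^2\ell_j$. Lemma 3 gives
$$|\dot\zeta_j|\le C,\qquad\ell_j\le C,\qquad\sum_{j<k}\int\ell_j\le Cs_k^d\ \text{ for $k$-local images}.\tag{8}$$
Set $D_f\tau=\dot\zeta_{n+1}$. It is linear in $\tau$ because $\dot T$ is, and it is bounded by (8).

*Second order.* Let $S$ be the size of the second cascade. By (3),
$$|\ddot y_j|\le|\ddot\zeta_j|+\beta\ell_j.$$
The first two components gain nothing, so
$$e_j\le\lambda^4\big(2\beta|\ddot\zeta_j|\ell_j+\beta^2\ell_j^2\big)\le C(\beta S+\beta^2)\,\ell_j.$$
By (8), Lemma 3 applies with $A=C(\beta S+\beta^2)$. It gives $S^2\le C(1+\beta S+\beta^2)$. Since $S$ is finite, $S\le C(1+\beta)$.

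By homogeneity in $\tau$, we have shown that
$$\big\|\partial_t^2\Phi(L_{t\tau}f)\big\|_\infty\le C(1+\beta)|\tau|^2\tag{9}$$
at $t=0$, for all $f$ and $\tau$. By (1), the same bound holds whenever $|t\tau|\le\frac12$, with $4C$ in place of $C$. Taylor's formula gives (2).

*Higher orders for softplus.* On the strip $|\operatorname{Im}z|\le\pi/2$, softplus is holomorphic and $|\sigma'(z)|=|1+e^{-z}|^{-1}\le1$. Each layer is therefore holomorphic and 1-Lipschitz on the convex tube $\{|\operatorname{Im}z|\le1\}$. Extend it to a 1-Lipschitz map on the whole complex space, by first projecting onto the tube.

Fix $j$, and replace $K^t$ in (4) by its Taylor polynomial of degree $j$ in $t$. This does not change the derivatives of order at most $j$ at $t=0$, and it defines the fields for complex $t$. The pair $(y^0,\lambda(y^t-y^0)/t)$ evolves by a matrix $R$ with entries $\lambda(T^t-T^0)/t$ and $T^t-T^0$. It is a cascade with nonpositive gain when $\lambda$ and $|t|>0$ are small in terms of $j$, $d$ and $h$.

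Lemma 3 gives $|\zeta_k^t-\zeta_k^0|\le C|t|/\lambda$. On a disc $|t|\le t_j$, whose radius depends only on $j$, $d$ and $h$, this is less than $1$. Since $\zeta_k^0$ is real, the projections never act there. So $\zeta_{n+1}^t-\zeta^0_{n+1}$ is holomorphic and bounded by $1$ on that disc. Cauchy's estimate and (1) finish the proof. ∎

### A.4 Proof of Theorem 2

The upper bound on $\kappa(\sigma)$ is Theorem 1. For the bound at depth $n$, let $\gamma=\|\sigma''\|_\infty$. The proof of (8) did not use (3), so $|\ddot y_j|\le|\ddot\zeta_j|+C\gamma$. Hence $e_j\le C(\gamma S+\gamma^2)$. For a $k$-local image, the gains with $j<k$ vanish outside a ball of radius $18s_k$. Lemma 3 thus applies with $A=Cn(\gamma S+\gamma^2)$, and gives $S\le C(1+n\gamma)$.

For the lower bound, let $0<\varepsilon\le\frac14$ and take
$$f(u)=\cos(Nu_1),\qquad\tau(u)=\frac\varepsilon N\big(\sin(Nu_1),0,\dots,0\big).\tag{10}$$
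The images $L_{\pm\tau}f$ have period $2\pi/N$. By a change of variables, their means are those of $\cos(Nu_1)(1\pm\varepsilon\cos(Nu_1))$, namely $\pm\varepsilon/2$.

Use a one-channel network with patches $\{0\}$, and let $P=\varphi_n\circ\dots\circ\varphi_1$. As $N\to\infty$, we have $|\tau|\to\varepsilon$, and the outputs for $L_{\pm\tau}f$ and $f$ converge uniformly to $P(\pm\varepsilon/2)$ and $P(0)$. Adding (2) for $\tau$ and $-\tau$ gives
$$|P(\varepsilon/2)+P(-\varepsilon/2)-2P(0)|\le2\kappa(\sigma)\varepsilon^2.$$
Hence $|P''(0)|\le8\kappa(\sigma)$.

Fix $a\in\mathbb R$ and write $\sigma'(a)=\theta q$, with $q\in[0,1]$ and $\theta=\pm1$. Choose $\varphi_1(z)=\sigma(a+z)$, and $\varphi_k(z)=\sigma\big(a+\theta(z-\sigma(a))\big)$ for $k\ge2$. The chain rule gives
$$|P''(0)|=|\sigma''(a)|\,q^{n-1}(1+q+\dots+q^{n-1}).$$
If $q=1$ and $\sigma''(a)\ne0$, this is unbounded in $n$. If $q<1$, take the least $n\ge1$ with $q^n\le\frac12$. Then $q^{n-1}(1-q^n)\ge\frac14$, so
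$$|P''(0)|\ge\frac{|\sigma''(a)|}{4(1-q)}\ge\frac{|\sigma''(a)|}{4(1-q^2)}.$$
Taking the supremum over $a$ gives $\beta(\sigma)\le32\kappa(\sigma)$. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* Consider a convex combination $\sum_i\alpha_i\Phi(L_{\tau^i}f)$, and put $\bar\tau=\sum_i\alpha_i\tau^i$. By (2), both this combination and $\Phi(L_{\bar\tau}f)\in M_f$ lie within $\kappa\varepsilon^2$ of $\Phi(f)+D_f\bar\tau$. The two convex hulls are therefore at distance at least $\gamma-4\kappa\varepsilon^2$, and the separation theorem applies. ∎

*Corollary 2.* By (4), the map $\Psi(\tau)=\Phi(L_\tau f)$ is smooth near $0$ for the norm $|\tau|$. The output on $\Omega$ depends only on the input on the 3-neighbourhood of $\Omega$. Let $\chi$ be a smooth cutoff, equal to $1$ on the 4-neighbourhood and supported in the 5-neighbourhood. Near the identity, the orbit map is $g\mapsto\Psi(\chi\cdot(g-\mathrm{id}))$.

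If $V$ is the vector field of $\xi$, the acceleration of the orbit along $\exp(t\xi)$ at $t=0$ is
$$d^2\Psi_0(\chi V,\chi V)+D_f\big(\chi\,(\nabla V)V\big).$$
By (8) and (9), its norm is at most $C(1+\beta)\|\xi\|^2$. Its normal part is the second fundamental form $\mathrm{II}(X_\xi,X_\xi)$. Polarization and the Gauss equation give the claim. ∎

### A.6 Proof of Theorem 3

Let $|\tau|\le1$ and $t>0$. For $x=y$ or $x=\zeta$, write $\delta^\pm x=x^{\pm t}-x^0$ and $\Delta x=\delta^+x+\delta^-x$. By (4),
$$\delta^\pm\zeta=T^0\delta^\pm y+(T^{\pm t}-T^0)(y^0+\delta^\pm y),$$
$$\Delta\zeta=T^0\Delta y+(T^t+T^{-t}-2T^0)y^0+\sum_\pm(T^{\pm t}-T^0)\delta^\pm y.$$
Difference quotients of $K^t$ are averages of its derivatives. By Lemma 1, there are $\lambda,t_0>0$, depending only on $d$ and $h$, such that for $t\le t_0$,
$$\Big(y^0,\ \frac\lambda t\delta^+y,\ \frac\lambda t\delta^-y\Big)\qquad\text{and}\qquad\Big(y^0,\ \frac\lambda t\delta^+y,\ \frac\lambda t\delta^-y,\ \frac{\lambda^2}{t^2}\Delta y\Big)$$
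are cascades.

*First differences.* Put $\ell_j=\sum_\pm(|\delta^\pm\zeta_j|^2-|\delta^\pm y_j|^2)$. For each value of the biases, the first cascade has nonpositive gain. Lemma 3 therefore gives, for every such value,
$$|\delta^\pm\zeta_j|\le Ct,\qquad\ell_j\le Ct^2,\qquad\sum_{j<k}\int\ell_j\le Ct^2s_k^d\ \text{ for $k$-local images}.\tag{11}$$

*One unit.* Assume that $t\le\min(t_0,\rho)$. Condition on the layers before $j$, and fix a position and a unit of layer $j$. Its three inputs are $p+\rho\xi$ and $p+a_\pm+\rho\xi$, where $p$ and $a_\pm$ are fixed and $|a_\pm|\le Ct$. Call the unit *off* if all three are nonpositive, *on* if all three are positive, and *switching* otherwise.

The distribution function $H$ of $\rho\xi$ satisfies $(\log H)'\le1/\rho$. Therefore
$$\mathbb P(\text{switching})\le(e^{Ct/\rho}-1)\,\mathbb P(\text{off})\le\frac{Ct}\rho\,\mathbb P(\text{off}).$$
The squared second difference of the output is at most $(a_++a_-)^2$ if the unit is on or off. It is at most $2(a_+^2+a_-^2)$ if the unit is switching. A unit that is off contributes $a_+^2+a_-^2$ to $\ell_j$, and all other contributions to $\ell_j$ are nonnegative. Summing over the units and using $\|W_j\|\le1$, we obtain
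$$\mathbb E|\Delta y_j|^2\le\mathbb E|\Delta\zeta_j|^2+\frac{Ct}\rho\,\mathbb E\ell_j.$$

*Second differences.* The second cascade thus has $\mathbb Ee_j\le Ct^{-3}\rho^{-1}\mathbb E\ell_j$. By (11), Lemma 3 applies with $A=C/(t\rho)$. It gives
$$\mathbb E|\Delta\zeta_{n+1}|^2\le Ct^3/\rho.$$
For $\rho<t\le t_0$, the same bound follows from (11). For $t_0<t\le\frac12$, it follows from $|\zeta^t_{n+1}|\le1$, which also extends the bound $|\delta^\pm\zeta_{n+1}|\le Ct$ to this range.

*The linear map.* Let $\Psi(\tau)=\Phi(L_\tau f)-\Phi(f)$, with the complete norm $\|\cdot\|=\sup_u(\mathbb E|\cdot(u)|^2)^{1/2}$. We have $\|\Psi(\tau)\|\le C|\tau|$. By (1), for $|\tau|,|\tau'|\le\frac14$,
$$\|\Psi(\tau'+\tau)+\Psi(\tau'-\tau)-2\Psi(\tau')\|\le C\rho^{-1/2}|\tau|^{3/2}.\tag{12}$$
Taking the two deformations equal shows that consecutive terms of the sequence $2^i\Psi(2^{-i}\tau)$ differ by at most $C2^{-i/2}\rho^{-1/2}|\tau|^{3/2}$. Its limit $D_f\tau$ therefore satisfies
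$$\|\Psi(\tau)-D_f\tau\|\le C\rho^{-1/2}|\tau|^{3/2},\qquad\|D_f\tau\|\le C|\tau|.$$
Rescaling (12) gives $D_f(\tau'+\tau)+D_f(\tau'-\tau)=2D_f\tau'$. So $D_f$ is additive and, being bounded, linear. These estimates prove the upper bound.

*Optimality.* Use (10) with the single unit $P(z)=(z+\rho\xi)_+$. As $N\to\infty$, the second difference of the output tends to $(\varepsilon/2-|\rho\xi|)_+$. Its mean square is at least $c_0\varepsilon^2\min(1,\varepsilon/\rho)$, and it equals $\varepsilon^2/4$ when $\rho=0$. Linear terms cancel in a second difference. Hence, for any $D_f$, one of $\pm\tau$ has an error of the stated order. ∎

### A.7 Proof of Theorem 4

We alternate two tones which the first wavelet hears equally loudly, but to which it responds in opposite ways under a dilation.

On a component of $\{\hat\psi\ne0\}$, the function $|\hat\psi|$ tends to $0$ at both ends. So there are $\omega_0,\omega_1>0$ in this component at which its derivative has opposite signs. Choose $a>0$ such that $A_i=2a/|\hat\psi(\omega_i)|\le1$ for $i=0,1$. Let $\chi(u)$ be the indicator of $\{\sin(\omega_0u)>0\}$. Put
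$$F(u)=A_i\cos(2^j\omega_iu)\quad\text{where }\chi(2^ku)=i,\qquad f=F\,\mathbf 1_{[-2,2]}.$$

For small $|t|$, the image $L_{t\tau}f$ agrees with $F_t=F(\cdot/(1+t))$ on $[-\frac32,\frac32]$. Since $\psi$ is integrable, their coefficients $S_{j,k}$ differ on $[-\frac14,\frac14]$ by $o(1)$ as $k\to\infty$, uniformly in $j>k$.

Fix $k$ and let $j\to\infty$. Then $|F_t*\psi_j|$ converges boundedly, away from the jumps, to
$$q_0(t)+\big(q_1(t)-q_0(t)\big)\,\chi\Big(\frac{2^ku}{1+t}\Big),\qquad q_i(t)=a\,\frac{|\hat\psi(\omega_i/(1+t))|}{|\hat\psi(\omega_i)|}.$$
The wavelet $\psi_k$ annihilates constants. Hence, uniformly on $[-\frac14,\frac14]$,
$$\lim_{k\to\infty}\lim_{j\to\infty}S_{j,k}L_{t\tau}f=|q_1(t)-q_0(t)|\,\mu(t),$$
where $\mu(t)$ is the mean of the periodic function $|\chi(\cdot/(1+t))*\psi|$.

This mean is at least the modulus of the first Fourier coefficient, namely $|\hat\psi(\omega_0/(1+t))|/\pi$. It is therefore bounded below for small $|t|$. Finally, $q_0(0)=q_1(0)$ and $q_0'(0)\neq q_1'(0)$. So the limit vanishes at $t=0$ and is at least $c|t|$ for small $t$ of either sign. Given $t$, it remains to take $k$ large and then $j$ large. ∎

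## Appendix B. Supplementary material

The following is a form of the classical Carleson measure estimate (Fefferman and Stein, 1972). We include its short proof.

**Proposition B.1.** *If $\|\nabla\tau\|_\infty\le1$, $k\le n+1$ and $B$ is a ball of radius $18s_k$, then*
$$\sum_{2\le j<k}\int_Bb_j^2\le Cs_k^d.$$

*Proof.* On $B$, these $b_j$ depend only on the values of $\tau$ in the concentric ball of radius $25s_k$. They do not change when a constant is added to $\tau$. After subtracting the value at the centre and cutting off at scale $s_k$, we may assume that $\tau$ is compactly supported and $\|\nabla\tau\|_2^2\le Cs_k^d$.

The Sobolev inequality on balls gives, for smooth $U$,
$$\int\sup_{|v-u|\le6s}|U(v)|^2\,du\le C\int(1+|s\xi|)^{2d}|\hat U(\xi)|^2\,d\xi.$$
Since $h$ is smooth and even, $\hat h$ decays rapidly and $\hat h(\xi)-\hat h(\xi/2)=O(|\xi|^2)$. Thus both $U=s_j\nabla^2\tau_{j-1}$ and $U=(\tau_j-\tau_{j-1})/s_j$ satisfy
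$$|\hat U(\xi)|\le C|s_j\xi|\,(1+|s_j\xi|)^{-d-2}\,|\xi|\,|\hat\tau(\xi)|.$$
The scales are dyadic, so $\sum_j|s_j\xi|^2(1+|s_j\xi|)^{-4}\le C$. Hence $\sum_j\|b_j\|_2^2\le C\|\nabla\tau\|_2^2\le Cs_k^d$. ∎
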